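# One Wasserstein critic for any number of private classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein privacy networks hide a binary secret by making two conditional distributions close in 1-Wasserstein distance. The extensions proposed for a secret with $k$ values use at least $k$ critics. We show that one real-valued critic is enough, if the goal is that no function of the secret can be guessed.

Let the data $X$ have a finite first moment in a separable metric space, and let the secret $Y$ take $k$ values. Let $w$ be the largest standard deviation of the class averages of a 1-Lipschitz function of $X$. For every $\Delta>0$ there is a privatiser, which depends on the joint distribution but does not read $Y$, that moves the data by at most $\Delta$ on average and whose output $Z$ satisfies
$$\operatorname{Var}\big(E[s(Y)\mid Z]\big)\le \frac{3w\sqrt{I(X;Y)}}{\Delta}$$
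for every $\pm1$-valued function $s$. No dimension or density appears. In general metric spaces the bound is optimal up to a universal constant, even among privatisers that read $Y$.

We also prove that if each of the $2^k$ yes/no questions about $Y$ can be hidden separately at distortion $D$, then all can be hidden together, to any fixed accuracy, at distortion $O(D\sqrt{\ln k})$.

# 1. Introduction

## 1.1. Motivation

Private information is rarely a single bit. A diagnosis, for example, is one of thousands of codes. An attacker who sees a filtered medical record may not care about the exact code: one attacker wants to know whether the illness is chronic, another whether it is hereditary. Each such question divides the codes into two groups, and the hospital does not know which question will be asked.

For one question, optimal transport tells us what to do. We move the records of the two groups until their distributions agree, at a cost governed by the 1-Wasserstein distance between them. With $k$ codes there are $2^k$ questions, and their transport plans may pull a record in different directions. We want to know what it costs to hide all the answers at once, and how many distances must be measured to bound that cost.

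## 1.2. Wasserstein critics for privacy

Generative adversarial privacy [2] trains a filter, called the privatiser, against an adversary who guesses the secret. The thesis [1] replaces this adversary by a Lipschitz function called the critic. For a binary secret, it proves that leakage tends to zero with the Wasserstein distance, provided that the distributions are tight and have uniformly Lipschitz densities.

Section 4.3 of [1] leaves the case of $k$ classes open. It suggests one critic per pair of classes, or one per class, and asks whether that many can be trained together.

A similar difficulty occurs elsewhere. The Wasserstein mechanism [3] calibrates noise to the $\infty$-Wasserstein distances between all protected pairs of secrets, of which there can be exponentially many [4]. Transport repairs [5] move the classes to a common distribution, and a version that does not read the class is studied in [6]. Gaussian noise turns Wasserstein closeness into closeness of information quantities [7], but at a given variance per coordinate its distortion grows with the dimension.

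### 1.2.1. Related methods

The closest mathematical precedent is the work of Arora, Rao and Vazirani on graph partitioning [8], developed further in [9, 10]. When $X=Y$ is uniform, our Corollary 4(a) at constant accuracy is essentially the dual form of their expander flow theorem, and we claim nothing new for that case. Their arguments involve the number of data points and the fluctuations of Lipschitz functions over all the data. In privacy both are typically enormous. Our bounds involve only class averages and the mutual information $I(X;Y)$.

We borrow several other ideas. Asking that no function of a secret can be guessed is the idea of entropic security [11]. Our privatiser is built from a randomly perturbed maximum, as in online learning [12, 13]. We bound a Gaussian maximum by mutual information, as in [14].

## 1.3. Our contributions

- We define a score for any finite number of classes that needs one critic. We prove that it bounds the achievable leakage of all yes/no questions simultaneously, with no dependence on dimension (Theorem 1).
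- We prove that this bound is optimal up to a constant in general metric spaces, even for privatisers that read the secret (Theorem 2).
- We show that, at fixed accuracy, hiding all questions costs $O(\sqrt{I(X;Y)})$ times as much as hiding the most expensive one (Theorem 3 and Corollary 4).
- We give a single privatiser, which reads the secret, under which the leakage of each question is bounded in terms of its own Wasserstein distance (Theorem 5).

These are existence results for a known joint distribution and exact critic scores. We prove nothing about training from samples.

### 1.3.1. Structure of this paper

Chapter 2 fixes the notation and the measure of leakage. Chapter 3 introduces the critic and states the results, which Chapter 4 discusses. The proofs are in Appendices A, B and C, and Appendix D contains counterexamples.

# 2. Privacy with many classes

## 2.1. Notation

The following assumptions hold throughout. The public information $X$ lies in a separable metric space $(\mathcal X,d)$, and $E\,d(X,x_0)<\infty$ for some point $x_0$. The private information $Y$ lies in $\{1,\dots,k\}$, with probabilities $\pi_y>0$. We write $I=I(X;Y)$ for their mutual information in nats, so that $I\le\ln k$.

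A *privatiser* is a randomised map from $(X,Y)$ to an output $Z\in\mathcal X$. Its *distortion* is $E\,d(X,Z)$. It is *blind* if it reads only $X$.

A *split* is a function $s:\{1,\dots,k\}\to\{-1,1\}$. It represents a yes/no question about the secret.

## 2.2. Intermezzo: leaked information

We define
$$\mathcal L_s(Z)=\operatorname{Var}\big(E[s(Y)\mid Z]\big),\qquad \mathcal L(Z)=\max_s\mathcal L_s(Z).$$
Thus $\mathcal L_s(Z)$ is the amount by which seeing $Z$ reduces the mean square error of the best estimate of $s(Y)$. It also controls guessing and $f$-information.

**Lemma 2.1.**

(a) For every function $h$ of the secret and every adversary $a$,
$$P\big(a(Z)=h(Y)\big)\le\max_iP(h(Y)=i)+\sqrt{\mathcal L(Z)}.$$

(b) Suppose that $E\,s(Y)=0$. Then $I(s(Y);Z)\le\mathcal L_s(Z)$. For convex $f$ with $f(1)=0$ and $f(0^+)<\infty$, the $f$-information between $s(Y)$ and $Z$ is at most $\max(f(0^+),f(2))\sqrt{\mathcal L_s(Z)}$.

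*Proof.* (a) Put $c_i=P(h(Y)=i\mid Z)-P(h(Y)=i)$. The adversary gains at most $E\max_i c_i\le(\sum_iEc_i^2)^{1/2}$. Give the values of $h$ independent uniform signs. This defines a random split $s$, and the average of $\mathcal L_s(Z)$ is $\sum_iEc_i^2$.

(b) The likelihood ratios are $1\pm E[s(Y)\mid Z]$. Hence $\mathcal L_s(Z)$ is the $\chi^2$-information, which bounds the mutual information. For the last claim, use $f(t)\le\max(f(0^+),f(2))\,|t-1|$ on $[0,2]$ and Cauchy–Schwarz. ∎

# 3. One critic for many classes

## 3.1. The score of the critic

The critic is one 1-Lipschitz function $g:\mathcal X\to\mathbb R$. We average it over each class, and reward it for spreading these averages. Its best score is
$$w=\sup_{g\ 1\text{-Lipschitz}}\sqrt{\operatorname{Var}\big(E[g(X)\mid Y]\big)}.$$

For two equally likely classes, Kantorovich–Rubinstein duality shows that $w$ is half the 1-Wasserstein distance $d_W$ between them. We then recover the critic of [1]. In general $w^2\le\sum_y\pi_y\,d_W(P_{X|Y=y},P_X)^2$, so fooling the $k$ critics proposed in [1] also fools this one.

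For a split $s$ with $p=P(s(Y)=1)$, we put
$$w_s=\sup_{g\ 1\text{-Lipschitz}}\operatorname{Cov}(s(Y),g(X))=2p(1-p)\,d_W\big(P_{X|s(Y)=1},P_{X|s(Y)=-1}\big),$$
with $w_s=0$ for constant $s$. Let $w_*=\max_sw_s$. By Cauchy–Schwarz, $w_*\le w$.

A few distant records can make these scores large. We therefore also define the score of a bounded critic at length scale $\rho>0$:
$$\beta(\rho)=\max_s\ \sup\big\{\operatorname{Cov}(s(Y),g(X)):\ |g|\le1,\ g\text{ is }(1/\rho)\text{-Lipschitz}\big\}.$$
Clearly $\beta(\rho)\le w_*/\rho$.

## 3.2. Main results

A small score does not make $X$ itself private, as the counterexamples in [1] show. Our first theorem says that it makes privacy cheap.

**Theorem 1.** Let $(X,Y)$ be as in Section 2.1. For every $\Delta>0$ there is a blind privatiser with distortion at most $\Delta$ and
$$\mathcal L(Z)\le\frac{3w\sqrt I}{\Delta}.$$
In particular, distortion $3w\sqrt{\ln k}/\varepsilon$ suffices for $\mathcal L(Z)\le\varepsilon$.

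Here $X$ may be raw data, or the output of a network that has already been trained against the critic. In the second case the theorem supplies a final layer, after which the guarantee holds against every adversary who sees $Z$.

The dependence on both $k$ and $\varepsilon$ is optimal.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. For $0<\varepsilon\le1/36$ and $k\ge\varepsilon^{-C}$, there is a pair $(X,Y)$ with $X$ in a compact metric space, $Y$ uniform on $k$ classes and $w>0$, such that every privatiser with $\mathcal L(Z)\le\varepsilon$, blind or not, has distortion at least
$$c\,\frac{w\sqrt{\ln k}}{\varepsilon}.$$

At a logarithmic cost in the accuracy, a bounded critic suffices.

**Theorem 3.** Let $0<\varepsilon\le1$ and $L=\ln(48/\varepsilon)$. If $\beta(\rho)<\varepsilon/(32L)$, then there is a blind privatiser with $\mathcal L(Z)\le\varepsilon$ and distortion at most $\rho\sqrt{I/L}$.

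**Corollary 4.** Let $\varepsilon$ and $L$ be as in Theorem 3.

(a) There is a blind privatiser with $\mathcal L(Z)\le\varepsilon$ and distortion at most $33\,w_*\sqrt{IL}/\varepsilon$.

(b) Let $D>0$. Suppose that each split $s$ has its own privatiser $Z_s$, blind or not, with distortion at most $D$ and $\mathcal L_s(Z_s)\le(\varepsilon/(64L))^2$. Then there is one blind privatiser with $\mathcal L(Z)\le\varepsilon$ and distortion at most $129\,D\sqrt{IL}/\varepsilon$.

Adding up the costs of the separate privatisers would give a factor exponential in $k$. Part (b) gives a factor of order $\sqrt{\ln k}$.

These bounds depend on the hardest question. If some questions are expensive to hide, we can still protect all the cheap ones at once.

**Theorem 5.** For every $\Delta>0$ and $\delta>0$ there is a privatiser, not necessarily blind, with distortion at most $\Delta$ such that
$$\mathcal L_s(Z)\le\frac{2w_sI}{\Delta}+\delta\qquad\text{for every split }s.$$
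If $X$ takes finitely many values, we may take $\delta=0$.

The factor $I$ in Theorem 5 is optimal up to a constant (Section D.1). In particular, it cannot be replaced by $\sqrt I$.

# 4. Discussion

## 4.1. Theory versus practice

The proof of Theorem 1 rests on a simple response to a given adversary. Draw a Gaussian reward for each class, with suitable correlations. Then move the record to the point where the adversary's beliefs give the highest expected reward, less a charge for the distance travelled. The value of this maximisation is a Lipschitz function of the record, so it is itself a critic. Its score bounds what the adversary can gain.

For finitely many data values, the privatiser solves a convex problem involving $k\times k$ correlation matrices, and the $2^k$ splits need not be listed. This problem does require the joint distribution. Moreover, a trained neural critic may underestimate $w$. The concern about optimality of networks raised in Section 4.4 of [1] therefore remains.

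## 4.2. What one critic cannot do

Our guarantee concerns each function of the secret, under the given distribution and without side information. It does not make the total mutual information $I(Y;Z)$ small, and Section D.2 shows that the analogous theorem for that quantity is false. The privatiser must also look at its input: Section D.3 shows that independent additive noise loses a factor of order $\sqrt n$ in $\mathbb R^n$.

## 4.3. Future research

We do not know whether the factor $\sqrt L$ in Corollary 4(a) is needed. Also, the metric in Theorem 2 is not Euclidean. Section D.2 shows that $\sqrt{\ln k}$ is necessary in Euclidean space, but the best dependence on $\varepsilon$ there remains open.

# A. Proof of the one-critic bounds

If $I=0$, $w=0$ or $w_*=0$, then $X$ and $Y$ are independent and we can take $Z=X$. We exclude this case in Appendices A and B.

We use Sion's minimax theorem [15] in the following form. Let $A$ and $B$ be finite-dimensional convex sets, with $A$ compact. If $F$ is continuous on $A\times B$, convex in the first argument and concave in the second, then $\min_A\sup_BF=\sup_B\min_AF$.

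We also use three standard facts [16]. If $\gamma$ is a standard Gaussian vector and $F$ is $K$-Lipschitz, then
$$E[\gamma F(\gamma)]=E\nabla F(\gamma),\qquad \operatorname{Var}F(\gamma)\le K^2,\qquad P\big(|F(\gamma)-EF(\gamma)|>Kt\big)\le2e^{-t^2/2}.$$

We first reduce to finitely many data values.

**Lemma A.1.** For every $\eta>0$ there is a function $X'$ of $X$ with finitely many values such that $E\,d(X,X')\le\eta$ and $I(X';Y)\le I$. Its scores are at most $w+\eta$, $w_s+\eta$ and $\beta(\rho)+\eta/\rho$, respectively.

*Proof.* Round $X$ to the nearest of the first $N$ points of a dense sequence. By dominated convergence, for large $N$ we have $E[d(X,X')\mid Y=y]\le\eta$ for all $y$. Each class average of a 1-Lipschitz function then changes by at most $\eta$, which gives the bounds on the scores. The bound on information is the data processing inequality. ∎

For now, suppose that $X$ takes values in a finite set $\mathcal X_0$, and restrict the outputs to $\mathcal X_0$. The privatisers then form a compact convex set of stochastic matrices, and so do the blind ones. Below we use only that $I>0$ is an upper bound on $I(X;Y)$.

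Let $R$ be a $k\times k$ correlation matrix, that is, the Gram matrix of unit vectors $e_1,\dots,e_k\in\mathbb R^k$. For a distribution $q$ on the classes, put
$$e(q)=\sum_y(q_y-\pi_y)e_y,\qquad\text{so that }|e(q)|\le2.$$
Write $\tilde e_y=e_y-E\,e_Y$. An *adversary* $p$ assigns a distribution $p(z)$ on the classes to each $z\in\mathcal X_0$. Its gain is
$$\Gamma_p(y,z)=2\langle\tilde e_y,e(p(z))\rangle-|e(p(z))|^2.$$

Let $p^*(z)$ be the true conditional distribution of $Y$ given $Z=z$. Since $E[\tilde e_Y\mid Z]=e(p^*(Z))$, completing the square gives
$$\mathcal L_R(Z):=E\big[(p^*(Z)-\pi)^TR\,(p^*(Z)-\pi)\big]=\max_pE\,\Gamma_p(Y,Z).\tag{A.1}$$
Thus $\mathcal L_R$ is linear in $R$, and is convex and continuous in the privatiser. For $R=ss^T$ it equals $\mathcal L_s$.

The next lemma is the main step.

**Lemma A.2.** Let $r>0$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$, independent of $(X,Y)$. Suppose that
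$$E_\gamma\operatorname{Cov}_{X,Y}\big(\langle\gamma,e_Y\rangle,\,U(X,\gamma)\big)\le B\tag{A.2}$$
for all unit vectors $e_1,\dots,e_k$ and all functions $U(x,\gamma)$ that are $(1/r)$-Lipschitz in $x$ and 2-Lipschitz in $\gamma$. Then there is a blind privatiser with distortion at most $r\sqrt{2I}$ and $\mathcal L(Z)\le2B$.

*Proof.* Put $\Delta=r\sqrt{2I}$ and $\tau=1/\sqrt{2I}$.

*Step 1: a response to one adversary.* Fix $R$ and $p$, and write $G(z)=e(p(z))$. For $x\in\mathcal X$ define
$$U(x,\gamma)=\max_{z\in\mathcal X_0}\Big\{\langle\gamma,G(z)\rangle-\frac{d(x,z)}r\Big\}.$$
Let $\zeta(x,\gamma)$ be the first maximiser in some fixed ordering of $\mathcal X_0$. Then $Z=\zeta(X,\gamma)$ is a blind privatiser.

The function $U$ has the required Lipschitz constants, and $\nabla_\gamma U=G(\zeta)$ almost everywhere. Gaussian integration by parts gives
$$E\,\Gamma_p(Y,Z)\le2E\langle\tilde e_Y,G(Z)\rangle=2E\big[\langle\gamma,\tilde e_Y\rangle\,U(X,\gamma)\big]\le2B.\tag{A.3}$$

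*Step 2: its distortion.* Comparing the maximiser with the choice $z=X$, we get
$$d(X,Z)/r\le\langle\gamma,G(Z)\rangle-\langle\gamma,G(X)\rangle.$$
The last term has mean zero, as does $\langle\gamma,E\,e_Y\rangle$. For every distribution $q$, the Gibbs variational inequality gives
$$\sum_yq_y\langle\gamma,e_y\rangle\le\tau D_{KL}(q\|\pi)+\tau\ln\sum_y\pi_ye^{\langle\gamma,e_y\rangle/\tau}.$$
By Jensen's inequality, the mean of the last term is at most $1/(2\tau)=\tau I$. Taking $q=p(Z)$ and using $2r\tau I=\Delta$, we obtain
$$E\,d(X,Z)-\Delta\le r\tau\big(E\,D_{KL}(p(Z)\|\pi)-I\big).\tag{A.4}$$

*Step 3: all adversaries.* Fix $R$ and $\lambda\ge0$. For a blind privatiser $M$ with output $Z$, and an adversary $p$, set
$$\Psi(M,p)=E\,\Gamma_p(Y,Z)+\lambda\big(E\,d(X,Z)-\Delta\big)-\lambda r\tau\big(E\,D_{KL}(p(Z)\|\pi)-I\big).$$
This function is continuous, affine in $M$ and concave in $p$. By (A.3) and (A.4), $\min_M\Psi(M,p)\le2B$ for each $p$. By the minimax theorem, one $M$ satisfies $\Psi(M,p)\le2B$ for all $p$.

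Take for $p$ the true conditional distribution under this $M$. Because $M$ is blind, $E\,D_{KL}(p(Z)\|\pi)=I(Y;Z)\le I$. Hence
$$\mathcal L_R(Z)+\lambda\big(E\,d(X,Z)-\Delta\big)\le2B.\tag{A.5}$$

*Step 4: all splits.* The left side of (A.5) is convex in $M$ and affine in $(R,\lambda)$. A second use of the minimax theorem gives one $M$ that satisfies (A.5) for all $R$ and all $\lambda\ge0$. Letting $\lambda\to\infty$ bounds its distortion by $\Delta$. Taking $\lambda=0$ and $R=ss^T$ bounds its leakage. ∎

*Proof of Theorem 1.* First let $X$ take finitely many values. For fixed $\gamma$, the function $rU(\cdot,\gamma)$ is 1-Lipschitz. Conditioning on $Y$ and applying Cauchy–Schwarz gives
$$\operatorname{Cov}\big(\langle\gamma,e_Y\rangle,U(X,\gamma)\big)\le\frac wr\Big(\sum_y\pi_y\langle\gamma,e_y\rangle^2\Big)^{1/2}.$$
The last factor has mean at most 1, so (A.2) holds with $B=w/r$. With $r=\Delta/\sqrt{2I}$, Lemma A.2 gives $\mathcal L(Z)\le2\sqrt2\,w\sqrt I/\Delta$.

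For general $X$, round it by Lemma A.1 and apply the finite case with budget $\Delta-\eta$. The resulting privatiser is blind and has distortion at most $\Delta$. Its leakage is at most $2\sqrt2(w+\eta)\sqrt I/(\Delta-\eta)$. Since $2\sqrt2<3$, a small enough $\eta$ finishes the proof. ∎

*Proof of Theorem 3.* Again begin with finitely many values. Put $A=2\sqrt L$ and $r=\rho/A$. Given $U$ and $e_y$ as in (A.2), write
$$\xi_y=\langle\gamma,e_y\rangle,\qquad W(x,\gamma)=U(x,\gamma)-E_\gamma U(x,\gamma).$$
Replacing $U$ by $W$ does not change the left side of (A.2), since each $\xi_y$ has mean zero. The function $W$ is $(2/r)$-Lipschitz in $x$.

Let $\hat\xi_y$ be $\xi_y$ clipped to $[-A,A]$, and let $\hat W$ be $W$ clipped to $[-2A,2A]$. For fixed $x$ and $y$, with norms taken in $L^2(\gamma)$, we have $\|W\|\le2$ and $\|\hat\xi_y\|\le1$. Also
$$\|\xi_y-\hat\xi_y\|^2=\frac2{\sqrt{2\pi}}\int_0^\infty t^2e^{-(A+t)^2/2}\,dt\le e^{-A^2/2},$$
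$$\|W-\hat W\|^2\le4\int_0^\infty2t\cdot2e^{-(A+t)^2/2}\,dt\le16e^{-A^2/2}.$$
It follows that $|E_\gamma[\xi_yW-\hat\xi_y\hat W]|\le6e^{-A^2/4}$. The left side of (A.2) is a difference of two averages of $E_\gamma[\xi_yW(x,\gamma)]$ over $(x,y)$. Clipping therefore changes it by at most $12e^{-A^2/4}=\varepsilon/4$.

For fixed $\gamma$, the function $\hat W/(2A)$ is bounded by 1 and is $(1/\rho)$-Lipschitz. The function $y\mapsto\hat\xi_y/A$ is a convex combination of splits. Hence $\operatorname{Cov}(\hat\xi_Y,\hat W(X,\gamma))\le2A^2\beta(\rho)$, and (A.2) holds with
$$B=8L\beta(\rho)+\varepsilon/4<\varepsilon/2.$$
Lemma A.2 gives leakage at most $\varepsilon$ at distortion $r\sqrt{2I}=\rho\sqrt{I/(2L)}$.

For general $X$, use Lemma A.1 with $\eta$ so small that the strict hypothesis on $\beta(\rho)$ survives and $\eta+\rho\sqrt{I/(2L)}\le\rho\sqrt{I/L}$. ∎

*Proof of Corollary 4.* For (a), apply Theorem 3 with $\rho=33Lw_*/\varepsilon$.

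For (b), let $g$ be as in the definition of $\beta(\rho)$. Since $|s(Y)-E\,s(Y)|\le2$,
$$\operatorname{Cov}(s(Y),g(X))\le\operatorname{Cov}(s(Y),g(Z_s))+\frac{2D}\rho\le\frac\varepsilon{64L}+\frac{2D}\rho.$$
Now apply Theorem 3 with $\rho=129LD/\varepsilon$. ∎

# B. Proof of the bound for individual splits

We keep the notation of Appendix A. Here we replace the Gaussian perturbation by an entropy penalty, and use the familiar fact that such a penalty makes a maximiser stable.

*Proof of Theorem 5.* By Lemma A.1, it suffices to treat finitely many data values with $\delta=0$.

Let $\mu$ be a distribution on the splits. Put $R=\sum_s\mu_sss^T$ and $\bar w=\sum_s\mu_sw_s$. We claim that for each $\lambda\ge0$ some privatiser satisfies
$$\mathcal L_R(Z)+\lambda\big(E\,d(X,Z)-\Delta\big)-\frac{2\bar wI}\Delta\le0.\tag{B.1}$$
The left side is convex in the privatiser and affine in $(\mu,\lambda)$. Given the claim, the minimax theorem yields one privatiser that works for all $(\mu,\lambda)$. Letting $\lambda\to\infty$, and then taking $\lambda=0$ with $\mu$ a point mass, proves the theorem.

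For $\lambda=0$, a constant output satisfies (B.1). Let $\lambda>0$. By (A.1) and the minimax theorem, it suffices to respond to one fixed adversary $p$. The best response to the input $(x,y)$ has cost
$$u_y(x)=\min_{z\in\mathcal X_0}\{\Gamma_p(y,z)+\lambda d(x,z)\}.$$
We must therefore show that
$$E\,u_Y(X)\le\lambda\Delta+2\bar wI/\Delta.\tag{B.2}$$

Each $u_y$ is $\lambda$-Lipschitz on $\mathcal X$. For $x\in\mathcal X_0$ and every distribution $q$, the choice $z=x$ gives
$$\sum_yq_yu_y(x)\le2\langle e(q),e(p(x))\rangle-|e(p(x))|^2\le|e(q)|^2.\tag{B.3}$$

Put $\tau=\lambda\Delta/I$, and let $q(x)$ be the distribution that maximises
$$\sum_yq_yu_y(x)-|e(q)|^2-\tau D_{KL}(q\|\pi).$$
The entropy term makes this maximiser unique and strictly positive. Hence, for some number $c(x)$ and all $y$,
$$u_y(x)=2\langle\tilde e_y,e(q(x))\rangle+\tau\ln\frac{q_y(x)}{\pi_y}+c(x).\tag{B.4}$$
Averaging with weights $q_y(x)$ and using (B.3) shows that $c(x)\le0$ on $\mathcal X_0$.

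Next, write $q=q(x)$ and $q'=q(x')$. Subtract the two versions of (B.4), multiply by $q_y-q'_y$ and sum over $y$. With Pinsker's inequality this gives
$$\lambda\,d(x,x')\,\|q-q'\|_1\ge2|e(q)-e(q')|^2+\tau\sum_y(q_y-q'_y)\ln\frac{q_y}{q'_y}\ge\tau\|q-q'\|_1^2.$$
So for every split $s$, the function $g_s(x)=\sum_ys(y)(q_y(x)-\pi_y)$ is $(\lambda/\tau)$-Lipschitz. By the choice of $R$,
$$E\langle\tilde e_Y,e(q(X))\rangle=\sum_s\mu_s\operatorname{Cov}(s(Y),g_s(X))\le\frac{\lambda\bar w}\tau=\frac{\bar wI}\Delta.$$

Finally, $E\ln(q_Y(X)/\pi_Y)\le I$, because relative entropy is nonnegative. Taking expectations in (B.4) proves (B.2). ∎

# C. Proof of optimality

We encode each class as a sign vector and bias the data slightly in its direction. The data also carry a long list of classes that contains the true one. Movement in the direction of any listed class is expensive, so a privatiser cannot cheaply undo the bias. The critic sees essentially only an average over lists, and on average every direction is cheap.

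Let $P$ be the uniform distribution on $[-1,1]^n$. By the Poincaré inequality for the cube, a Euclidean $K$-Lipschitz function has standard deviation at most $2K/\pi$ under $P$. (In this appendix $\pi$ is the usual constant.)

For $0<b\le1$ and $\theta\in\{-1,1\}^n$, define a probability density with respect to $P$ by
$$\ell_\theta(u)=\prod_{i=1}^n(1+b\theta_iu_i).$$
Under this density $\theta_iu_i$ has mean $b/3$. In $L^2(P)$ we have $\|\ell_\theta\|^2=(1+b^2/3)^n$. For uniform $\theta$, the operator
$$S=E\big[(\ell_\theta-1)\otimes(\ell_\theta-1)\big]$$
has norm $b^2/3$. Indeed, its nonzero eigenvalues are $(b^2/3)^{|A|}$, with eigenfunctions $\prod_{i\in A}u_i$ for nonempty $A$.

Given $\varepsilon$ and $k$ as in Theorem 2, put
$$b=6\sqrt\varepsilon,\qquad n=\Big\lfloor\frac{\ln k}{20b^2}\Big\rfloor,\qquad m=b^2n,\qquad N=\lceil e^{4m}\rceil,\qquad\kappa=\frac1{N\sqrt n}.$$
If $C$ is large enough, then $m$ exceeds any prescribed universal constant, and
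$$20m\le\ln k\le40m,\qquad b^{-2}\le n\le e^m.$$

**Lemma C.1.** There are $\theta_1,\dots,\theta_k\in\{-1,1\}^n$ whose empirical distribution $\nu$ has the following properties.

(a) On every half-space, $\nu$ differs from the uniform distribution on $\{-1,1\}^n$ by at most $\kappa$.

(b) The operator $S_\nu=\frac1k\sum_y(\ell_{\theta_y}-1)\otimes(\ell_{\theta_y}-1)$ has norm at most $b^2$.

*Proof.* Choose the vectors independently and uniformly. For a class of sets of VC dimension $v$, the expected uniform error of an empirical distribution on $k$ samples is $O(\sqrt{v/k})$ [17, Section 8.3]. Half-spaces have $v=n+1$, so the expected error is $O(e^{-9m})$, whereas $\kappa\ge e^{-5m}$.

By independence, the expected Hilbert–Schmidt norm of $S_\nu-S$ is at most $e^{m/3}/\sqrt k\le e^{-9m}$, whereas $b^2\ge e^{-m}$. For large $m$, Markov's inequality shows that both properties hold together with positive probability. ∎

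*Proof of Theorem 2.* Let $J=(J_1,\dots,J_N)$ be a list of independent uniform classes, and let $Y$ be the entry at an independent uniform position. Given these, let $T\in[-1,1]^n$ have density $\ell_{\theta_Y}$. The public information is $X=(J,T)$.

Two points with different lists are at distance $2n$. For equal lists, put
$$d\big((j,u),(j,u')\big)=\max\Big\{\|u-u'\|_\infty,\ \max_{a\le N}|\langle\theta_{j_a},u-u'\rangle|\Big\}.$$
This is at most $2n$, so $d$ is a metric, and the space is compact.

*Step 1: the average metric is small.* Let $v$ be a Euclidean unit vector and $t=\sqrt{2\ln(1/\kappa)}\le\sqrt{11m}$. Hoeffding's inequality and Lemma C.1(a) give $\nu(|\langle\theta,v\rangle|>t)\le4\kappa$. Since $|\langle\theta,v\rangle|\le\sqrt n$ always holds,
$$E\max_a|\langle\theta_{J_a},v\rangle|\le t+4\kappa N\sqrt n=t+4.$$
Consequently
$$E\,d\big((J,u),(J,u')\big)\le(t+5)|u-u'|\le9\sqrt m\,|u-u'|.\tag{C.1}$$

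*Step 2: the score is small.* Let $g$ be 1-Lipschitz. After subtracting a constant we have $|g|\le n$. Let $\varphi(Y)$ have mean 0 and variance 1. Then
$$E[\varphi(Y)g(X)]=E_J\int g(J,u)\,h_J(u)\,dP(u),\qquad h_J=\frac1N\sum_{a=1}^N\varphi(J_a)\,\ell_{\theta_{J_a}}.$$
The function $h_J$ is an average of $N$ independent terms with mean
$$h=\frac1k\sum_y\varphi(y)(\ell_{\theta_y}-1).$$
Hence $E\|h_J-h\|^2\le e^{m/3}/N$. Replacing $h_J$ by $h$ changes the expectation by at most $ne^{m/6}/\sqrt N\le e^{-5m/6}\le b$.

What remains is $\int\bar gh\,dP$, where $\bar g(u)=E\,g(J,u)$. The function $h$ has mean zero, and $\|h\|\le b$ by Cauchy–Schwarz and Lemma C.1(b). By (C.1) and the Poincaré inequality, $\bar g$ has standard deviation at most $6\sqrt m$. Taking the supremum over $g$ and $\varphi$, we find
$$w\le b+6b\sqrt m\le7b\sqrt m.$$

*Step 3: the distortion is large.* Let $Z=(J',T')$ be the output of any privatiser with $\mathcal L(Z)\le\varepsilon$. The class $Y$ is on the list $J$, so, whether or not $J'=J$,
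$$d(X,Z)\ge\langle\theta_Y,T-T'\rangle.$$

Each coordinate $s_i(y)=(\theta_y)_i$ is a split. By Lemma C.1(a), $|E\,s_i(Y)|\le2\kappa\le b/24$. Since $|T'_i|\le1$, we get $E[s_i(Y)T'_i]\le\sqrt\varepsilon+b/24$. Therefore
$$E\,d(X,Z)\ge n\Big(\frac b3-\frac b6-\frac b{24}\Big)=\frac m{8b}.$$
In particular $Z=X$ does not meet the leakage bound, so $w>0$.

On the other hand,
$$\frac{w\sqrt{\ln k}}\varepsilon\le7b\sqrt m\cdot\sqrt{40m}\cdot\frac{36}{b^2}\le\frac{1600\,m}b.$$
The theorem follows with $c=1/12800$. ∎

# D. Counterexamples

In the first two sections, $Y$ is uniform on $\{-1,1\}^n$ and $X\in[-1,1]^n$ has conditional density $\ell_Y$. Let $s_i(y)=y_i$.

For a uniform sign $\sigma$ and any observation $V$, the mutual information $I(\sigma;V)$ lies between $\frac12\operatorname{Var}(E[\sigma\mid V])$ and $\operatorname{Var}(E[\sigma\mid V])$. Here $E[Y_i\mid X]=bX_i$, so $nb^2/6\le I\le nb^2/3$. As in Step 3 above, every privatiser satisfies
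$$E\langle Y,X-Z\rangle\ge\frac{nb}3-\sum_i\sqrt{\mathcal L_{s_i}(Z)}.\tag{D.1}$$

## D.1. Theorem 5 needs the factor $I$

Give the cube the $\ell_1$ metric. For a 1-Lipschitz $g$ we have $\operatorname{Cov}(Y_i,g(X))=b\,E[X_ig(X)]$. Comparing $g(X)$ with its value when coordinate $i$ is set to zero shows that this is at most $b\,EX_i^2$. Thus $w_{s_i}\le b/3$.

Take $\Delta=nb/6$. By (D.1), every privatiser with distortion at most $\Delta$ has a coordinate $i$ with
$$\mathcal L_{s_i}(Z)\ge\frac{b^2}{36}\ge\frac1{24}\cdot\frac{w_{s_i}I}\Delta.$$
This holds for all $n$ and $b$, so Theorem 5 is optimal up to a constant at every order of magnitude of $I$.

## D.2. Euclidean data and total mutual information

Give the cube the Euclidean metric. The bound $\|S\|=b^2/3$ and the Poincaré inequality give $w\le b$. The left side of (D.1) is at most $\sqrt n$ times the distortion. Allowing outputs outside the cube does not help, because projecting onto the cube increases neither distortion nor leakage.

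First take $b=1$. Then $\mathcal L(Z)\le1/36$ forces distortion at least $\sqrt n/6\ge w\sqrt{\ln k}/6$. So the factor $\sqrt{\ln k}$ is needed in Euclidean space too.

Next take $n\ge72$ and $b=\sqrt{72/n}$. Then $I\le24$, while $w\to0$ as $n\to\infty$. Suppose that $I(Y;Z)\le1$. The coordinates of $Y$ are independent, so
$$\sum_i\mathcal L_{s_i}(Z)\le2\sum_iI(Y_i;Z)\le2.$$
By Cauchy–Schwarz, the sum in (D.1) is at most $\sqrt{2n}=nb/6$. The distortion is therefore at least $\sqrt2$, although $w\sqrt I\to0$. Hence $\mathcal L(Z)$ cannot be replaced by $I(Y;Z)$ in Theorem 1.

## D.3. Noise that ignores the input

Let $Y$ be a uniform sign, and let $K$ be an independent uniform index in $\{1,\dots,n\}$. Put $a=2\sqrt n+1$. Let $X\in\mathbb R^n$ have coordinate $K$ equal to $a+Y$, and all other coordinates zero. For the Euclidean metric, $w=1$ and $I=\ln2$. Theorem 1 therefore gives small leakage at a distortion independent of $n$.

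Now let $Z=X+N$, where $N$ is independent of $(X,Y)$ and $E|N|\le\Delta$. An adversary can find the largest coordinate of $Z$ and compare it with $a$. This recovers $Y$ whenever $|N|<\sqrt n$ and $|N_K|<1$.

By Markov's inequality, each condition fails with probability at most $\Delta/\sqrt n$. Hence $\sqrt{\mathcal L(Z)}\ge1-4\Delta/\sqrt n$, and small leakage requires distortion of order $\sqrt n$.
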